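# Sharp Convex Rates of Adaptive Online Gradient Descent for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive online gradient descent (AOGD) learns from pairs of consecutive samples, using momentum and an AdaGrad-Norm stepsize. Sun et al. (2023) proved the rate $\widetilde{\mathcal O}(K^{-1/2})$ for its averaged iterate when the losses are convex and smooth and the feasible set is bounded. Their leading constant diverges as the momentum $\theta$ tends to one. We strengthen this theorem for the same algorithm. On bounded sets, we make the leading constant independent of $\theta$. For smooth losses, we remove the boundedness of both the set and the gradients. For nonsmooth Lipschitz losses, we determine the worst-case rate up to absolute constants. It has order $(1-\theta)\sqrt{\ln K/K}$ on bounded sets and order $(1-\theta)K^{-1/4}$ on unbounded sets. Thus either smoothness or boundedness can be dropped at a logarithmic cost, while dropping both costs a power of $K$.

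## 1 Introduction

Fix a nonempty closed convex set $\mathcal K\subseteq\mathbb R^d$, a distribution $\mathcal P$ on a sample space $\Xi$, and a loss $F(x;\xi,\xi')$ that is convex in $x$. We study

$$\min_{x\in\mathcal K}\Big\{f(x):=\mathbb E\,F(x;\xi,\xi')\Big\},\qquad \xi,\xi'\sim\mathcal P\text{ independent}.\tag{1}$$

AUC maximization, ranking and metric learning all have this form. Two common losses in these tasks are the hinge loss, which is not smooth, and the square loss, whose gradient is unbounded on $\mathbb R^d$.

Offline methods for (1) minimize an average over all pairs of a stored sample. Online methods pair each arrival with a buffer of earlier samples (Zhao et al., 2011; Kar et al., 2013). Yang et al. (2021) showed that the previous sample alone is a sufficient buffer. With a stepsize tuned to the horizon $K$, their online gradient descent (OGD) has error $\mathcal O(K^{-1/2})$ for convex Lipschitz losses. Sun et al. (2023) added momentum and an adaptive stepsize, and their method is the subject of this paper.

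### 1.1 The Algorithm and Its Known Guarantee

> **Algorithm 1** AOGD (Sun et al., 2023)
>
> **Parameters:** $\eta>0$, $\delta>0$, $0\le\theta<1$.
>
> **Initialization:** a fixed $x_1\in\mathcal K$, $m_0=0$, $v_0=\delta$, $\xi_0\sim\mathcal P$.
>
> **for** $k=1,2,\dots$
> 1. draw an independent $\xi_k\sim\mathcal P$ and set $g_k=\nabla F(x_k;\xi_k,\xi_{k-1})$
> 2. $m_k=\theta m_{k-1}+(1-\theta)g_k$
> 3. $v_k=v_{k-1}+\|g_k\|^2$
> 4. $x_{k+1}=\mathbf{Proj}_{\mathcal K}(x_k-\eta_km_k)$, where $\eta_k=\eta/\sqrt{v_k}$

The initialization $v_0=\delta$ plays the role of their hypothesis $\|g^0\|^2\ge\delta$. Their Theorem 1 treats smooth losses on a bounded set. It bounds the expected error of $\bar x_K=\frac1K\sum_{k=1}^Kx_k$ by a multiple of $\mathbb E\sqrt{v_{K+1}}/K$ plus lower-order terms. The multiple is at least of order $(1-\theta)^{-1}$. Unbounded sets, nonsmooth problems and lower bounds are left open there.

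### 1.2 Comparison with Closely Related Works

Problem (1) contains ordinary stochastic optimization, so we also compare with results for pointwise losses.

1) Alacaoglu et al. (2020) analyze projected Adam-type methods with constant momentum. Their regret bounds also carry $(1-\theta)^{-1}$ in the leading term. Theorem 1 removes this factor for Algorithm 1. To our knowledge this is new even for pointwise losses.

2) Liu et al. (2023) and Attia & Koren (2023) obtain $\widetilde{\mathcal O}(K^{-1/2})$ for AdaGrad-Norm on $\mathbb R^d$. They use smooth objectives, conditionally unbiased gradients and no momentum. Theorem 2 allows sample reuse, momentum and any closed convex set, and it bounds the noise at one point only. Unlike those results, it needs each loss to be convex and smooth.

3) For pointwise AdaGrad-Norm without projection, Ou & Wang (2026) prove a lower bound $\Omega(\ln K/\sqrt K)$ under bounded noise, and a constant lower bound when only the variance is bounded. Theorem 4 gives $\Omega(K^{-1/4})$ with uniformly bounded gradients, by exploiting sample reuse. Theorem 3 matches it.

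### 1.3 Challenges in the Analysis and Difference from Existing Analysis

In Algorithm 1 the projection changes the iterate but not the momentum. The usual change of variables for the heavy-ball method is therefore unavailable. We show that the regularized gap function (Fukushima, 1992), evaluated at the momentum, acts as a kinetic energy that the projection cannot increase.

Next, $x_k$ depends on $\xi_{k-1}$, so $g_k$ is biased. Yang et al. (2021) and Sun et al. (2023) control the bias by comparing $x_k$ with $x_{k-1}$. We also compare it with the point that would have been reached had $g_{k-1}$ been zero. The resulting bound gains a factor $1-\theta$.

Finally, for nonsmooth losses on an unbounded set, the bias can carry the iterates to a distance from the minimizer that is polynomial in $K$. A distance bound alone then gives no rate. We compare with every past iterate instead, adapting the suffix argument of Shamir & Zhang (2013) to random stepsizes and biased gradients.

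### 1.4 Contributions

- On bounded sets, we confine all dependence on the momentum to an exponentially decaying transient.
- For smooth losses, we prove the data-dependent rate on any closed convex set, in high probability and in expectation.
- For nonsmooth losses, we prove matching upper and lower bounds, including the dependence on $\theta$, $\eta$, $\delta$ and the gradient bound $B$.

For fixed parameters and large $K$, the expected error of $\bar x_K$ is as follows.

| | Smooth losses | Nonsmooth Lipschitz losses (worst case) |
|---|---|---|
| Bounded set | $\mathcal O(\mathbb E\sqrt{v_K}/K)$, leading constant free of $\theta$ | $\Theta\big((1-\theta)B\eta\sqrt{\ln K/K}\big)$ |
| Any closed convex set | $\mathcal O(\ln K\cdot\sqrt{\mathbb Ev_K}/K)$ | $\Theta\big((1-\theta)B\eta\,(B^2/(\delta K))^{1/4}\big)$ |

### 1.5 Notation

We write $\epsilon=1-\theta$, $T=1/\epsilon$, $z_+=\max\{z,0\}$ and $F_k=F(\cdot;\xi_k,\xi_{k-1})$. Let $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, with $\mathcal F_{-1}$ trivial, and let $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. For a fixed minimizer $x^*$, put $f^*=f(x^*)$, $R=\|x_1-x^*\|$ and $\Delta=f(x_1)-f^*$. By convexity,

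$$\mathrm{Err}_K:=\frac1K\sum_{k=1}^K\big(f(x_k)-f^*\big)\ \ge\ f(\bar x_K)-f^*.$$

The letter $C$ denotes an absolute constant that may change from line to line.

### 1.6 Organization

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 discusses further literature and Section 5 concludes. Appendices A–C prove the theorems from technical lemmas, which are proved in Appendix D.

## 2 Convergence Analysis

### 2.1 Assumptions

Throughout, each $F(\cdot;\xi,\xi')$ is convex on $\mathbb R^d$, and $\nabla F$ is a measurable choice of subgradient. The function $f$ is finite and attains its minimum over $\mathcal K$. The following conditions, when assumed, hold for all $\xi,\xi'$.

- **Assumption 1**: $F(\cdot;\xi,\xi')$ is differentiable and its gradient is $L$-Lipschitz on $\mathcal K$.
- **Assumption 2**: $\|\nabla F(x;\xi,\xi')\|\le B$ for all $x\in\mathcal K$.
- **Assumption 2′**: $\|\nabla F(x^*;\xi,\xi')\|\le B$.

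With bounded features and $\mathcal K=\mathbb R^d$, the hinge loss satisfies Assumption 2, and the square loss satisfies Assumptions 1 and 2′.

### 2.2 Bounded Cases

**Theorem 1.** *Let Assumption 2 hold and let $\mathcal K$ have diameter at most $D$. For all $0\le s\le K$,*

$$\mathbb E\Big[\sum_{k=s+1}^K\big(f(x_k)-f^*\big)+T\big(f(x_K)-f^*\big)\Big]\le\mathcal E_K+17\,T\Delta\,e^{-s/(18T)},$$

*where*

$$\mathcal E_K=\Big(\frac{D^2}{\eta}+C\eta\Big)\mathbb E\sqrt{v_K}+\frac{C\eta B^2}{\sqrt\delta}+C\Psi_K .$$

*One may always take $\Psi_K=B\eta\,\mathbb E\sqrt{K\ln(v_K/\delta)}$. Under Assumption 1 one may take $\Psi_K=L\eta^2\,\mathbb E\ln(v_K/\delta)$. If $F$ does not depend on $\xi'$, one may take $\Psi_K=0$.*

No coefficient in $\mathcal E_K$ depends on $\theta$. For smooth losses, the choice $s=0$ gives $\mathbb E\,\mathrm{Err}_K=\mathcal O(K^{-1/2})$ uniformly over $\theta\le1-K^{-1/2}$. At the end of this range the bound of Sun et al. (2023) need not tend to zero.

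Averaging only the second half of the iterates extends the range to $T\le K/(36\ln K)$. At that endpoint, the choice $s=K$ gives the last iterate the same data-dependent rate up to a factor $\ln K$.

### 2.3 Unbounded Smooth Cases

Define

$$\chi=T\Big(1+\frac{B+L\eta}{\sqrt\delta}\Big),\qquad J=\ln\Big(e+\frac{(K+1)\big(B+L(R+K\eta)\big)^2}{\delta}\Big),\qquad Q=\chi^6\Big(\frac{R^2}{\eta}+\eta J\Big).\tag{2}$$

For fixed parameters, $Q=\mathcal O(\ln K)$.

**Theorem 2.** *Let Assumptions 1 and 2′ hold, and let $\mathcal K$ be any closed convex set. For every $\ell\ge1$, with probability at least $1-4e^{-\ell}$,*

$$\mathrm{Err}_K\le C\ell^4\,\frac{Q\sqrt{v_K}}{K}.$$

**Corollary 1.** *Under the same conditions,*

$$\mathbb E\,\mathrm{Err}_K\le\frac{CQ}{K}\min\Big\{\sqrt{\mathbb Ev_K},\ J^4\,\mathbb E\sqrt{v_K}\Big\}.$$

*If Assumption 1 holds on all of $\mathbb R^d$ and $\sigma_*^2=\mathbb E\|\nabla F(x^*;\xi,\xi')\|^2$, then*

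$$\mathbb E\,\mathrm{Err}_K\le C\Big(\frac{Q\sigma_*}{\sqrt K}+\frac{LQ^2+Q\sqrt\delta}{K}\Big).$$

This answers the question of Sun et al. (2023) about unbounded sets. Their explanation of acceleration assumes that $v_K$ grows slowly. The second bound replaces that hypothesis by a property of the problem: if $\sigma_*=0$, the rate is $\mathcal O(\ln^2K/K)$ for every choice of $\eta$, $\theta$ and $\delta$.

### 2.4 Nonsmooth Cases

**Theorem 3.** *Let Assumption 2 hold.*

*(a) If $\mathcal K$ has diameter at most $D$, then*

$$\mathbb E\,\mathrm{Err}_K\le\Big(\frac{D^2}{2\eta}+3T\eta\Big)\frac{\mathbb E\sqrt{v_K}}{K}+\frac{4(1-\theta)B\eta}{\sqrt K}\,\mathbb E\sqrt{\ln\frac{v_K}{\delta}}.$$

*(b) Let $\mathcal K$ be any closed convex set and let $p\in(0,1)$. Define $\chi$ and $J$ by (2) with $L=0$, and let $\ell=J+\ln(3K^2/p)$. With probability at least $1-p$,*

$$\mathrm{Err}_K\le C\Big(\frac{R^2}{\eta}+\chi^2\ell^2\eta\Big)\frac{\sqrt{v_K}}{K}+\frac{C(1-\theta)B\eta}{\sqrt K}\Big(\frac{v_K}{\delta}\Big)^{1/4}.$$

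In both parts the second term comes from using each sample twice. It dominates in the worst case, and the next section shows that it is attained.

## 3 Lower Bounds

An *instance* consists of $d$, $\mathcal K$, $x_1$, $\mathcal P$, $F$ and the choice of subgradient.

**Theorem 4.** *Fix $B,D,R,\eta,\delta>0$ and $\theta\in[0,1)$. The following hold for all sufficiently large $K$.*

*(a) Put $c=(1-\theta)B\eta/(16D)$. For every $\nu\in[1,\frac12\ln K]$ there is an instance satisfying Assumption 2, on a set of diameter at most $D$, such that with probability at least $1-1/K$,*

$$v_K\le3(\delta+c^2)e^{\nu}\qquad\text{and}\qquad f(\bar x_K)-f^*\ge\frac{(1-\theta)B\eta}{128}\sqrt{\frac{\nu}{K}}.$$

*(b) There is an instance satisfying Assumption 2, with $\mathcal K=\mathbb R^d$, $\|x_1-x^*\|=R$ and a loss symmetric in $(\xi,\xi')$, such that with probability at least $1-1/K$,*

$$f(\bar x_K)-f^*\ge\frac{(1-\theta)B\eta}{3000}\Big(\frac{B^2}{\delta K}\Big)^{1/4}.$$

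For $\nu=1$, part (a) gives $\mathbb E\sqrt{v_K}=\mathcal O(1)$ and error $\Omega(K^{-1/2})$. So without smoothness, small observed gradients do not imply acceleration.

The loss in part (b) is a linear function plus one hinge. During an initial phase the hinge is inactive on every observed pair, because $x_k$ has just been fitted to $\xi_{k-1}$. The iterates follow the linear part and climb the true objective. Each later activation of the hinge shrinks the stepsize, and the iterates cannot return in time.

**Corollary 2.** *Fix $B,D,R,\eta,\delta>0$ and $\theta\in[0,1)$, and consider instances satisfying Assumption 2. For all sufficiently large $K$, the supremum of $\mathbb Ef(\bar x_K)-f^*$ is within absolute constant factors of*

$$(1-\theta)B\eta\sqrt{\frac{\ln K}{K}}\ \ \text{ over }\operatorname{diam}\mathcal K\le D,\qquad\quad(1-\theta)B\eta\Big(\frac{B^2}{\delta K}\Big)^{1/4}\ \ \text{ over }\|x_1-x^*\|\le R .$$

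Hence, for nonsmooth losses, momentum reduces the asymptotic worst-case error by a factor of order $1-\theta$.

## 4 More Related Works

The stepsize of Algorithm 1 is the scalar form of AdaGrad (McMahan & Streeter, 2010; Duchi et al., 2011). Levy et al. (2018) combine its regret bound with a self-bounding argument to adapt to the noise, and Corollary 1 uses the same device. Controlling the distance to a minimizer by induction and an empirical-variance inequality follows Carmon & Hinder (2022) and Attia & Koren (2023).

Lyapunov functions that combine a squared distance with the objective value are standard for the unconstrained heavy-ball method (Ghadimi et al., 2015; Sebbouh et al., 2021). Mai & Johansson (2020) and Tao et al. (2021) treat projected versions in which the projection feeds back into the momentum. Li et al. (2022) obtain data-dependent last-iterate bounds on $\mathbb R^d$ for a follow-the-regularized-leader method with increasing momentum. These updates differ from Algorithm 1 and use unbiased gradients.

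Our lower bounds borrow three ideas. Orabona & Pál (2018) show, in the adversarial setting, that decreasing stepsizes can strand an iterate far from the solution. Bassily et al. (2020) and Amir et al. (2021) use nonsmooth losses in high dimension to make gradient methods sensitive to samples already seen. Harvey et al. (2019) use the support of the iterate to steer the choice of subgradient.

## 5 Conclusions

The convex guarantee for AOGD holds with a leading constant independent of the momentum. It survives the removal of either smoothness or boundedness, at a logarithmic cost in the worst case. When both are removed, the exact worst-case rate is $K^{-1/4}$.

**Limitation and future work.** The hard instances depend on $K$ and have dimension of order $K^3$. We do not know the rate in fixed dimension. Theorem 4(a) uses an adversarial choice of subgradient at a kink, while Theorem 4(b) does not. Corollary 2 concerns parameters that do not depend on $K$. The powers of $\chi$ and $\ell$ in Theorem 2 are not optimized.

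## A Proofs of Results in the Bounded Scenario

### A.1 Technical Lemmas

Set $x_0=x_1$ and $\eta_{-1}=\eta_0=\eta/\sqrt\delta$. For $k\ge0$ define

$$d_k=x_k-x_{k+1},\qquad u_k=\frac{d_k}{\eta_k},\qquad n_k=u_k-m_k,\qquad\kappa_k=T\Big(\langle m_k,d_k\rangle-\frac{\|d_k\|^2}{2\eta_k}\Big).$$

All four vanish at $k=0$. The optimality condition of the projection reads

$$\langle n_k,x-x_{k+1}\rangle\le0\quad\text{for all }x\in\mathcal K.\tag{3}$$

Put $\Gamma_0=0$ and $y_1=x_1$. For $k\ge1$ define

$$r_k=\frac{\eta_k}{\eta_{k-1}},\quad a_k=1-\theta r_k,\quad\Gamma_k=Ta_k\kappa_{k-1},\quad y_{k+1}=\mathbf{Proj}_{\mathcal K}(x_k-\theta\eta_{k-1}m_{k-1}),\quad e_k=\|x_k-y_k\|.$$

Then $\max\{\epsilon,1-r_k\}\le a_k\le1$. The variables $x_{k-1}$, $y_k$ and $\eta_{k-2}$ are $\mathcal F_{k-2}$-measurable, and $F_k$ is independent of $\mathcal F_{k-2}$.

Lemmas 1–4 hold on every sample path, for any closed convex $\mathcal K$.

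**Lemma 1.** *We have $\|d_k\|\le\eta_k\|m_k\|\le\eta\sqrt\epsilon$. For $i=1,2,3$ we have $\sum_{k\ge1}(\eta_{k-2}^i-\eta_k^i)\le2\eta_0^i$ and*

$$\sum_{k=1}^t\eta_k^i\|m_k\|^2\le\sum_{k=1}^t\eta_k^i\|g_k\|^2\le\begin{cases}2\eta\sqrt{v_t},&i=1,\\ \eta^2\ln(v_t/\delta),&i=2,\\ 2\eta^2\eta_0,&i=3.\end{cases}$$

**Lemma 2.** *For $k\ge1$,*

$$e_{k+1}\le\epsilon\eta_k\|g_k\|+(1-r_k)\|d_{k-1}\|\le2\sqrt\epsilon\,\eta_k\|g_k\|\le2\eta.\tag{4}$$

*For $0\le s<K$ and $A_s=\sum_{k=s+1}^K\eta_{k-2}$,*

$$\sum_{k=1}^Ke_k\le2\epsilon\eta\sqrt{K\ln(v_K/\delta)},\qquad\sum_{k=s+1}^K\eta_{k-2}e_k\le\epsilon\eta\sqrt{3\eta_0A_s}+\eta\eta_0.\tag{5}$$

**Lemma 3.** *We have $\kappa_k\ge T\|d_k\|^2/(2\eta_k)$. Consequently, for all $z\ge0$,*

$$z\|d_k\|\le\tfrac14\kappa_k+2\epsilon\eta_kz^2.\tag{6}$$

*For $k\ge1$ we have $\kappa_k\le\kappa_{k-1}+\frac12\eta_{k-1}\|g_k\|^2$ and*

$$T(\kappa_k-\kappa_{k-1})+T\langle g_k,x_k-x_{k-1}\rangle+\tfrac34\Gamma_k\le\tfrac52\eta_{k-1}\|g_k\|^2.\tag{7}$$

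**Lemma 4.** *Let $\rho_k=\|x_k-x^*\|$, $\omega_k=\langle n_k,x_{k+1}-x^*\rangle\ge0$ and*

$$P_k=\frac{T\rho_{k+1}^2-(T-1)\rho_k^2}{2\eta_k}+(T-1)\omega_k .$$

*Then $-T\kappa_k\le P_k\le\rho_{k+1}^2/\eta_k+T(\kappa_k+\omega_k)$, and for $k\ge1$,*

$$P_k-P_{k-1}+\omega_k+\langle g_k,x_k-x^*\rangle\le\frac{\rho_k^2}{2}\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)+\kappa_k+\kappa_{k-1}.\tag{8}$$

**Lemma 5.** *Let Assumption 2 hold and put $\gamma_k=\big(\mathbb E[f(x_k)-F_k(x_k)]\big)_+$. Then $\gamma_k\le2B\,\mathbb Ee_k$, and in particular $\gamma_1=0$. For $z\in\{x^*,x_{k-1}\}$,*

$$\mathbb E\langle g_k,x_k-z\rangle\ge\mathbb E[f(x_k)-f(z)]-\gamma_k.\tag{9}$$

*If Assumption 1 also holds, then for $k\ge2$,*

$$17T\gamma_k\le\mathbb E\Big[\Gamma_{k-1}+C\eta_{k-2}\|g_k\|^2+C(1+L\eta_{k-1})\eta_{k-1}\|g_{k-1}\|^2\Big].\tag{10}$$

### A.2 Proof of Theorem 1

Let $h_k=f(x_k)-f^*+\kappa_k$ and $\tilde h_k=h_k+\omega_k+\Gamma_k$. Both are nonnegative, and $\tilde h_0=\Delta$.

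Add 16 times (7) to (8), and add $\kappa_k$ to both sides. Since $\kappa_{k-1}\le\Gamma_k$, Lemma 3 gives $2\kappa_k+\kappa_{k-1}\le3\Gamma_k+\eta_{k-1}\|g_k\|^2$. Taking expectations and using (9), we obtain

$$\mathbb E\big[P_k-P_{k-1}+16T(h_k-h_{k-1})+\tilde h_k+8\Gamma_k\big]\le\mathbb E\Big[\frac{D^2}2\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)+41\eta_{k-1}\|g_k\|^2\Big]+17T\gamma_k.\tag{11}$$

By Lemma 1, $\sum_{k\le K}\eta_{k-2}\|g_k\|^2\le2\eta\sqrt{v_K}+2\eta_0B^2$. For each of the three choices of $\Psi_K$,

$$17T\sum_{k=s+1}^K\gamma_k\le\mathbb E\sum_{k=s}^{K-1}\Gamma_k+C\big(\eta\,\mathbb E\sqrt{v_K}+\eta_0B^2+\Psi_K\big).$$

For the first choice this follows from $\gamma_k\le2B\mathbb Ee_k$ and (5). For the second it follows from (10) and Lemma 1. For the third, $F_k$ is independent of $x_k$, so $\gamma_k=0$.

Sum (11) over $k=s+1,\dots,K$. By Lemma 4,

$$P_K+16Th_K\ge Th_K,\qquad P_s+16Th_s+\Gamma_s\le D^2/\eta_s+17T\tilde h_s .$$

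Therefore $S_s:=\mathbb E\big[Th_K+\sum_{k=s+1}^K\tilde h_k\big]$ satisfies

$$S_s\le\mathcal E_K+17T\,\mathbb E\tilde h_s\qquad(0\le s\le K),$$

where the case $s=K$ is immediate. In particular $S_0-\mathcal E_K\le17T\Delta$. For $s\ge1$ we have $\mathbb E\tilde h_s=S_{s-1}-S_s$, so

$$S_s-\mathcal E_K\le\frac{17T}{1+17T}\,(S_{s-1}-\mathcal E_K).$$

Iterating gives $S_s\le\mathcal E_K+17T\Delta e^{-s/(18T)}$. The left side of the theorem is at most $S_s$. ∎

### A.3 Proof of Theorem 3(a)

The definition of $\kappa_k$ gives $\kappa_k\le T\eta_k\|m_k\|^2/2$. By Lemma 1, $\sum_{k\le K}\kappa_k\le T\eta\sqrt{v_K}$ and $T\kappa_K\le\frac12T\eta\sqrt{v_K}$. Sum (8), using $P_0\le D^2/(2\eta_0)$ and $P_K\ge-T\kappa_K$:

$$\sum_{k=1}^K\langle g_k,x_k-x^*\rangle\le\Big(\frac{D^2}{2\eta}+3T\eta\Big)\sqrt{v_K}.$$

Now apply (9), the bound $\gamma_k\le2B\mathbb Ee_k$, and (5). ∎

## B Proofs of Results in the Unbounded Scenario

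### B.1 Additional Technical Lemmas

**Lemma 6.** *Let $\Lambda,\ell>0$ be constants, and let $U_k$ be $\mathcal F_k$-measurable with $|U_k|\le\Lambda/2$ for $k>s$. With probability at least $1-2e^{-\ell}$, for all $t>s$,*

$$\sum_{k=s+1}^t(\mathbb E_{k-2}U_k-U_k)\le\frac1\Lambda\sum_{k=s+1}^tU_k^2+2\ell\Lambda .$$

**Lemma 7.** *Fix $0\le s\le K$ and constants $\varrho\ge\eta$, $G>0$, $\ell\ge1$, $J\ge1$, with $\ln(v_{K+1}/\delta)\le J$ almost surely. Let $w\in\mathcal K$ be $\mathcal F_{s-1}$-measurable, with $\|\nabla F(w;\xi,\xi')\|\le G$ for all $\xi,\xi'$. Let $z_k\in\mathcal K$ be $\mathcal F_{k-2}$-measurable, with $\|z_k-x_k\|\le2\eta$. Define*

$$\rho_k=\|x_k-w\|,\qquad b_k=\big(F_k(z_k)-F_k(x_k)\big)_+,\qquad\pi_k=\mathbb E_{k-2}\min\{F_k(z_k)-F_k(w),\,3G\varrho\},$$

$$\Omega=T\big(\eta\sqrt{\ell J}+\ell\eta_0G\big),\qquad\hat G_t=\max_{k\le t}\|g_k\|.$$

*With probability at least $1-2e^{-\ell}$, every $t\in(s,K+1]$ with $\max_{s\le k\le t}\rho_k\le\varrho$ satisfies*

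$$\rho_{t+1}^2+2\sum_{k=s+1}^t\eta_{k-2}\pi_k\le\rho_{s+1}^2+2\Omega^2+52\varrho\Omega+4T\varrho\sqrt{\eta\eta_0\hat G_t}+4\sum_{k=s+1}^t\eta_{k-2}b_k.\tag{12}$$

For the indices in (12) we have $\|z_k-w\|\le3\varrho$, and this event belongs to $\mathcal F_{k-2}$. We use this fact whenever we evaluate $\pi_k$.

### B.2 Proof of Theorem 2

For $k\le K+1$ we have $\|g_k\|\le B+L\|x_k-x^*\|\le B+L(R+K\eta)$, so the $J$ of (2) is admissible. We apply Lemma 7 twice, with

$$s=0,\qquad w=x^*,\qquad z_k=x_{k-1},\qquad\varrho=2R+200\chi^2\eta\ell\sqrt J .$$

Suppose $\max_{k\le t}\rho_k\le\varrho$. Then $\hat G_t\le B+L\varrho$, so $T\eta_0\hat G_t\le\chi\varrho$. Smoothness gives $b_k\le\|g_k\|\|d_{k-1}\|+\frac L2\|d_{k-1}\|^2$. In the first term write $\eta_{k-2}=\eta_k+(\eta_{k-2}-\eta_k)$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_{k\le t}\eta_{k-2}b_k\le\eta^2J+2\eta\eta_0\hat G_t+\tfrac12L\eta_0\eta^2J\le\chi\eta^2J+2\chi\eta\varrho .$$

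The right side of (12) is therefore at most

$$R^2+2\Omega^2+52\varrho\Omega+4\chi\varrho\sqrt{\eta\varrho}+4\chi\eta^2J+8\chi\eta\varrho.\tag{13}$$

*Distance.* Take $G=B$. Then $\Omega\le\chi\eta\ell\sqrt J\le\varrho/200$, and (13) is at most

$$\Big(\frac14+\frac6{200^2}+\frac{60}{200}+\frac4{\sqrt{200}}\Big)\varrho^2<\varrho^2 .$$

Both arguments of the minimum defining $\pi_k$ are at least $\langle\nabla F_k(x^*),x_{k-1}-x^*\rangle$. Hence $\pi_k\ge\langle\nabla f(x^*),x_{k-1}-x^*\rangle\ge0$, by optimality of $x^*$. Induction on $t$ in (12) gives $\rho_k\le\varrho$ for all $k\le K+1$.

*Objective values.* Take $G=B+2L\varrho$. Then $\Omega\le3\ell\chi\varrho$, and (13) is at most $C\ell^2\chi^2\varrho^2$. Moreover,

$$F_k(z_k)-F_k(x^*)\le3B\varrho+\tfrac92L\varrho^2\le3G\varrho,$$

so $\pi_k=f(x_{k-1})-f^*$. On the intersection of the two events, (12) with $t=K+1$ gives

$$2\eta_K\sum_{k=1}^K\big(f(x_k)-f^*\big)\le C\ell^2\chi^2\varrho^2\le C\ell^4\chi^6(R^2+\eta^2J).$$

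Dividing by $2K\eta_K$ proves the theorem. ∎

### B.3 Proof of Corollary 1

Let $\Sigma=K\,\mathrm{Err}_K$ and $W=\Sigma/(Q\sqrt{v_K})$. Theorem 2 gives $\mathbb P(W>C\ell^4)\le4e^{-\ell}$ for all $\ell\ge1$, so $\mathbb EW^2\le C$. The Cauchy–Schwarz inequality yields $\mathbb E\Sigma\le CQ\sqrt{\mathbb Ev_K}$.

Alternatively, split according to the event of Theorem 2 with $\ell=J$, and use $\delta\le v_K\le\delta e^J$:

$$\mathbb E\Sigma\le CQJ^4\,\mathbb E\sqrt{v_K}+Q\sqrt{\delta e^J}\sqrt{4e^{-J}\,\mathbb EW^2}\le CQJ^4\,\mathbb E\sqrt{v_K}.$$

A convex function $\varphi$ with $L$-Lipschitz gradient on $\mathbb R^d$ satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2L\big(\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big)$$

(Nesterov, 2004, Theorem 2.1.5). Apply this to $F_k$ at $x_{k-1}$ and $x^*$, and use the optimality of $x^*$. This gives

$$\mathbb E\|g_k\|^2\le3L^2\,\mathbb E\|d_{k-1}\|^2+6L\,\mathbb E[f(x_{k-1})-f^*]+3\sigma_*^2 .$$

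Thus $\mathbb Ev_K\le\delta+3L^2\eta^2J+12L\,\mathbb E\Sigma+3K\sigma_*^2$. Insert this into $\mathbb E\Sigma\le CQ\sqrt{\mathbb Ev_K}$ and use $\eta\sqrt J\le Q$. Solving for $\mathbb E\Sigma$ gives $\mathbb E\Sigma\le C(LQ^2+Q\sqrt\delta+Q\sigma_*\sqrt K)$. ∎

### B.4 Proof of Theorem 3(b)

Put $\phi_k=f(x_k)-f^*$ for $k\ge1$, and put $\phi_0=0$. For $0\le s<K$ let

$$\bar\phi_s=\frac1{A_s}\sum_{k=s+1}^K\eta_{k-2}\phi_k .$$

*Step 1: comparison with every past iterate.* Apply Lemma 7 with $G=B$ and $z_k=y_k$, for each $0\le s<K$ and each radius $\varrho\in\{R+i\eta:1\le i\le K\}$. Take $w=x^*$ if $s=0$, and $w=x_s$ otherwise. All these applications succeed with probability at least $1-2K^2e^{-\ell}\ge1-p$. We work on that event.

Fix $s$ and let $\bar\rho=\max_{s\le k\le K}\rho_k\le R+K\eta$. One of the radii satisfies $\bar\rho\le\varrho\le\bar\rho+R+\eta$. For this radius, Assumption 2 gives

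$$b_k\le Be_k,\qquad\pi_k=f(y_k)-f(w)\ge\phi_k-\phi_s-Be_k,\qquad2T\sqrt{\eta\eta_0\hat G_t}\le\Omega .$$

Let $\Omega'=R+\Omega$ and $M=\epsilon B\eta\sqrt{\eta_0}$. Note that $\rho_s,\rho_{s+1}\le\Omega'$ and $B\eta\eta_0\le\Omega^2$. By (12) and (5), for $s<t\le K$,

$$\rho_{t+1}^2+2\sum_{k=s+1}^t\eta_{k-2}(\phi_k-\phi_s)\le C\big(\Omega'^2+\Omega'\bar\rho+M\sqrt{A_s}\big).\tag{14}$$

Since $\phi_k\ge0$, the sum is at least $-A_s\phi_s$. Maximizing over $t$ and solving for $\bar\rho$ gives $\bar\rho^2\le C(\Omega'^2+M\sqrt{A_s}+A_s\phi_s)$. Insert this into (14) at $t=K$ and apply Young's inequality to $\Omega'\bar\rho$. With $M_0=C\Omega'^2$ and $M_1=CM$, we get

$$A_s(\bar\phi_s-\phi_s)\le M_0+M_1\sqrt{A_s}+\tfrac14A_s\phi_s.\tag{15}$$

*Step 2: all suffix averages.* Let $\psi(A)=4M_0/A+4M_1/\sqrt A$, a decreasing function. We show by induction that $\bar\phi_s\le\psi(A_s)$. The case $s=0$ follows from (15).

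For $s\ge1$, the number $\bar\phi_{s-1}$ is a convex combination of $\phi_s$ and $\bar\phi_s$, and

$$\bar\phi_s-\bar\phi_{s-1}=\Big(\frac1{A_s}-\frac1{A_{s-1}}\Big)A_s(\bar\phi_s-\phi_s).$$

If $\phi_s\ge\bar\phi_s$, then $\bar\phi_s\le\bar\phi_{s-1}\le\psi(A_s)$. Otherwise $\phi_s\le\bar\phi_{s-1}\le\psi(A_s)$, and (15) gives $A_s(\bar\phi_s-\phi_s)\le2M_0+2M_1\sqrt{A_s}$. Since

$$\Big(\frac1{A_s}-\frac1{A_{s-1}}\Big)\sqrt{A_s}\le2\Big(\frac1{\sqrt{A_s}}-\frac1{\sqrt{A_{s-1}}}\Big),$$

we obtain $\bar\phi_s-\bar\phi_{s-1}\le\psi(A_s)-\psi(A_{s-1})$. This completes the induction.

*Step 3: uniform weights.* Let $c_0=1/\eta_{-1}$, and $c_s=1/\eta_{s-1}-1/\eta_{s-2}\ge0$ for $s\ge1$. Then $\sum_{s<k}c_s=1/\eta_{k-2}$. Exchanging the order of summation gives

$$\sum_{k=1}^K\phi_k=\sum_{s<K}c_sA_s\bar\phi_s,\qquad\sum_{s<K}c_sA_s=K,\qquad\sum_{s<K}c_s\le\frac{\sqrt{v_K}}\eta .$$

By Step 2 and the Cauchy–Schwarz inequality,

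$$\sum_{k=1}^K\phi_k\le4M_0\frac{\sqrt{v_K}}\eta+4M_1\Big(\frac{K\sqrt{v_K}}\eta\Big)^{1/2}.$$

Finally, $\Omega\le\chi\eta\ell$ because $J\le\ell$, and $M(\sqrt{v_K}/\eta)^{1/2}=\epsilon B\eta(v_K/\delta)^{1/4}$. ∎

## C Proofs of the Lower Bounds

Let $N=(K+1)^3$, write $x=(\zeta,q)\in\mathbb R\times\mathbb R^N$, and start at $x_1=0$. Let $\mathcal P$ be uniform on the $2N$ signed coordinate vectors of $\mathbb R^N$, so that $\mathbb E\xi=0$. With probability at least $1-\binom{K+1}2/N\ge1-1/K$, the vectors $\xi_0,\dots,\xi_K$ are orthogonal. Both proofs work on this event.

### C.1 Proof of Theorem 4(a)

Let $\mathcal K=[0,D/2]\times\{\|q\|\le D/4\}$ and $\zeta^*=D/8$. Put

$$\delta'=\delta+c^2,\qquad\alpha=c\sqrt{\nu/K},\qquad\beta_k^2=\delta'\,\frac\nu K\,e^{\nu k/K}\quad(1\le k\le K),$$

$$F(x;\xi,\xi')=\frac B4\big(-\langle\xi,q\rangle\big)_+-\alpha(\zeta-\zeta^*)+\Big(2\alpha(\zeta-\zeta^*)-\frac B4\langle\xi',q\rangle\Big)_+ .$$

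Both $\alpha$ and $\beta_K$ tend to zero, uniformly in $\nu$. Take $K$ so large that $\alpha,\beta_K\le B/4$ and $\eta_0\beta_K\le D/4$.

At the kink of the first hinge, choose its subgradient to be $-\beta_{j+1}\xi$ when $q$ has exactly $j<K$ nonzero coordinates. At all other kinks choose zero. Assumption 2 holds. Jensen's inequality gives $f(\zeta,q)\ge\alpha|\zeta-\zeta^*|$, and $f(\zeta^*,0)=0$.

We claim that $g_k=(-\alpha,-\beta_k\xi_k)$ for all $k\le K$. This holds at $k=1$, where the argument of the second hinge is negative. Suppose it holds up to $k$. Then

$$v_k=\delta+c^2\frac{\nu k}K+\sum_{j\le k}\beta_j^2\le3\delta'e^{\nu k/K},\qquad\text{so}\qquad\eta_k\beta_k\ge\frac\eta2\sqrt{\frac\nu K}.$$

The step in $q$ has length at most $\eta_0\beta_K\le D/4$, so the projection rescales $q$ by a factor of at least $1/2$. Hence $q_{k+1}$ is a combination of $\xi_1,\dots,\xi_k$ with positive coefficients, and

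$$\frac B4\langle\xi_k,q_{k+1}\rangle\ge\frac{\epsilon B\eta}{16}\sqrt{\frac\nu K}=\alpha D>2\alpha(\zeta_{k+1}-\zeta^*).$$

So at step $k+1$ the second hinge is inactive. The first hinge is at its kink, because $\langle\xi_{k+1},q_{k+1}\rangle=0$. This proves the claim and the bound on $v_K$.

Until $\zeta_k$ reaches $D/2$, where it then stays, it increases by at least $\epsilon\alpha\eta_K$ per step. Since $e^\nu\le\sqrt K$, this increment is at least a fixed multiple of $K^{-3/4}$. For large $K$, therefore, $\zeta_k=D/2$ for all $k\ge K/2$. The average of the $\zeta_k$ is at least $D/4$, and

$$f(\bar x_K)-f^*\ge\frac{\alpha D}8=\frac{\epsilon B\eta}{128}\sqrt{\frac\nu K}.\qquad∎$$

### C.2 Proof of Theorem 4(b)

Put

$$H=\Big\lceil\frac{100\sqrt{\delta K}}B\Big\rceil,\qquad\beta=\sqrt{\frac\delta H},\qquad\alpha=\sqrt{\frac{\epsilon B\beta}{16H}},$$

$$F(x;\xi,\xi')=-\alpha(\zeta-R)-\beta\langle\xi+\xi',q\rangle+\Big(2\alpha(\zeta-R)-\frac B4\langle\xi+\xi',q\rangle\Big)_+ .$$

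The slope of the hinge at its kink may be taken to be either 0 or 1. As $K\to\infty$, $\beta$ has order $H^{-1/2}$ and $\alpha$ has order $H^{-3/4}$. So for large $K$,

$$\alpha\le\beta\le\frac B8,\qquad2T\le H\le\min\Big\{\frac K2,\ \frac{121\sqrt{\delta K}}B\Big\},\qquad\alpha\eta_0H\ge400R .$$

Assumption 2 holds. Jensen's inequality gives $f(\zeta,q)\ge\alpha|\zeta-R|$, and $f(R,0)=0$. Thus $x^*=(R,0)$ is a minimizer.

Let $\lambda_k\in\{0,1\}$ be the slope of the hinge at step $k$. Then

$$g_k=\Big(\alpha(2\lambda_k-1),\ -\big(\beta+\lambda_kB/4\big)(\xi_k+\xi_{k-1})\Big).$$

*The first $H$ steps have $\lambda_k=0$.* At $k=1$ the argument of the hinge is $-2\alpha R<0$. Let $2\le k\le H$ and suppose $\lambda_1=\dots=\lambda_{k-1}=0$. Then $v_{k-1}\le\delta+H(\alpha^2+2\beta^2)\le4\delta$, so $\eta_{k-1}\ge\eta_0/2$. Moreover,

$$\zeta_k\le\alpha\eta_0H,\qquad\langle\xi_k,q_k\rangle=0,\qquad\langle\xi_{k-1},q_k\rangle=\epsilon\eta_{k-1}\beta .$$

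The argument of the hinge is thus less than $2\alpha^2\eta_0H-\epsilon B\beta\eta_0/8=0$, and $\lambda_k=0$. In particular, $\eta_k\ge\eta_0/2$ and $\zeta_k\ge0$ for all $k\le H$.

*The later steps cannot undo the drift.* Unrolling the momentum gives

$$\zeta_k=\alpha\sum_{i<k}\eta_i\,\epsilon\sum_{j\le i}\theta^{i-j}(1-2\lambda_j)\ \ge\ \alpha\sum_{i<k}\eta_i(1-\theta^i)-2\alpha\sum_{j<k}\lambda_j\eta_j ,$$

where all indices start at 1. For $k>H$, the first sum on the right is at least $\frac{\eta_0}2(H-T)\ge\eta_0H/4$. Each step with $\lambda_j=1$ adds at least $B^2/8$ to the accumulator, so

$$\sum_{j\le K}\lambda_j\eta_j\le\frac{\sqrt8\,\eta}B\sum_{i=1}^K\frac1{\sqrt i}\le\frac{6\eta\sqrt K}B\le0.06\,\eta_0H .$$

Hence $\zeta_k\ge0.13\,\alpha\eta_0H$ for $H<k\le K$. The average of the $\zeta_k$ is at least $0.065\,\alpha\eta_0H$, which exceeds $R$ by at least $\alpha\eta_0H/16$. Therefore

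$$f(\bar x_K)-f^*\ge\frac{\alpha^2\eta_0H}{16}=\frac{\epsilon B\eta}{256\sqrt H}\ge\frac{\epsilon B\eta}{3000}\Big(\frac{B^2}{\delta K}\Big)^{1/4}.\qquad∎$$

### C.3 Proof of Corollary 2

The lower bounds follow from Theorem 4, with $\nu=\frac12\ln K$ in part (a). For the upper bounds, insert $v_K\le\delta+KB^2$ into Theorem 3.

In part (a) the first term is $\mathcal O(K^{-1/2})$. In part (b) take $p=K^{-2}$. The first term is then $\mathcal O(K^{-1/2}\ln^2K)$, and the failure event contributes at most $B(R+K\eta)/K^2$. These estimates are uniform over instances, and for large $K$ they are dominated by the stated rates. ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma 1

Jensen's inequality gives $\|m_k\|^2\le\epsilon\sum_{j=1}^k\theta^{k-j}\|g_j\|^2\le\epsilon v_k$. The projection is nonexpansive, so the bound on $\|d_k\|$ follows. Multiply the first inequality by $\eta_k^i$, use $\eta_k\le\eta_j$, and sum over $k$. This compares the two sums. The final bounds follow from

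$$\sum_{k\le t}(v_k-v_{k-1})v_k^{-i/2}\le\int_\delta^{v_t}v^{-i/2}\,dv .$$

The sum of the differences $\eta_{k-2}^i-\eta_k^i$ telescopes. ∎

### D.2 Proof of Lemma 2

By (3), $x_k=\mathbf{Proj}_{\mathcal K}(x_k+zn_{k-1})$ for every scalar $z\ge0$. Compare this with $x_{k+1}$ for $z=\theta\eta_k$, and with $y_{k+1}$ for $z=\theta\eta_{k-1}$. Nonexpansiveness gives

$$\|d_k\|\le\eta_k\|\theta u_{k-1}+\epsilon g_k\|\le(1-a_k)\|d_{k-1}\|+\epsilon\eta_k\|g_k\|,\qquad\|x_k-y_{k+1}\|\le\|d_{k-1}\|.\tag{16}$$

All points on the segment between a point and its projection have the same projection. Hence

$$y_{k+1}=\mathbf{Proj}_{\mathcal K}\big((1-r_k)y_{k+1}+r_kx_k-\theta\eta_km_{k-1}\big).$$

The argument differs from $x_k-\eta_km_k$ by $(1-r_k)(x_k-y_{k+1})-\epsilon\eta_kg_k$. This proves the first inequality in (4). The second follows from $1-r_k\le1-r_k^2\le\|g_k\|/\sqrt{v_k}$ and $\|d_{k-1}\|\le\eta\sqrt\epsilon$. The third follows from $\|g_k\|\le\sqrt{v_k}$.

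Summing (16) gives $\sum_{k\le K}a_k\|d_{k-1}\|\le\epsilon\sum_{k\le K}\eta_k\|g_k\|$. Since $1-r_k\le a_k$, we get $\sum_{k\le K}e_k\le2\epsilon\sum_{k\le K}\eta_k\|g_k\|$. The Cauchy–Schwarz inequality and Lemma 1 give the first bound in (5).

For the second bound, recall that $e_1=0$. By (4), for $j\ge1$,

$$\eta_{j-1}e_{j+1}\le\epsilon\eta_{j-1}\eta_j\|g_j\|+\eta(\eta_{j-1}-\eta_j).$$

The last terms sum to at most $\eta\eta_0$. To the others apply the Cauchy–Schwarz inequality, together with

$$\sum_j\eta_{j-1}\eta_j^2\|g_j\|^2\le\sum_j\eta_j^3\|g_j\|^2+\eta^2\sum_j(\eta_{j-1}-\eta_j)\le3\eta^2\eta_0.\qquad∎$$

### D.3 Proof of Lemma 3

By (3), $\langle n_k,d_k\rangle\le0$. Thus $\langle m_k,d_k\rangle\ge\|d_k\|^2/\eta_k$, which gives the lower bound on $\kappa_k$. Then (6) is Young's inequality.

By (3) at index $k-1$, we have $\langle n_{k-1},d_k\rangle\ge0$. Hence $\langle m_k,d_k\rangle\le\langle\theta u_{k-1}+\epsilon g_k,d_k\rangle$. Maximizing the resulting quadratic in $d_k$ gives

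$$\kappa_k\le\frac{T\eta_k}2\|\theta u_{k-1}+\epsilon g_k\|^2 .$$

Note that $T\eta_k\|u_{k-1}\|^2/2\le r_k\kappa_{k-1}$. Convexity of the squared norm gives $\kappa_k\le\kappa_{k-1}+\frac12\eta_k\|g_k\|^2$. Expanding the square instead gives

$$\kappa_k\le(1-a_k)\kappa_{k-1}+(1-a_k)\langle g_k,d_{k-1}\rangle+\tfrac12\epsilon\eta_k\|g_k\|^2 .$$

By (6), $-a_k\langle g_k,d_{k-1}\rangle\le\frac14a_k\kappa_{k-1}+2\epsilon\eta_{k-1}\|g_k\|^2$. Substituting and multiplying by $T$ proves (7). ∎

### D.4 Proof of Lemma 4

Since $m_k=d_k/\eta_k-n_k$,

$$\langle m_k,x_{k+1}-x^*\rangle=\frac{\rho_k^2-\rho_{k+1}^2-\|d_k\|^2}{2\eta_k}-\omega_k .$$

Using this at indices $k$ and $k-1$, we find

$$T\langle m_k,x_k-x^*\rangle=\kappa_k-P_k-\omega_k+\frac{\rho_k^2}{2\eta_k},$$

$$-(T-1)\langle m_{k-1},x_k-x^*\rangle=P_{k-1}-\frac{\rho_k^2}{2\eta_{k-1}}+\frac{(T-1)\|d_{k-1}\|^2}{2\eta_{k-1}} .$$

The last fraction is at most $\kappa_{k-1}$. Adding the two identities proves (8), because $g_k=Tm_k-(T-1)m_{k-1}$.

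The bounds on $P_k$ follow from $-2\rho_k\|d_k\|\le\rho_{k+1}^2-\rho_k^2\le2\rho_{k+1}\|d_k\|$ and from the inequality $Tz\|d_k\|/\eta_k\le z^2/(2\eta_k)+T\kappa_k$, valid for all $z\ge0$. ∎

### D.5 Proof of Lemma 5

We have $\mathbb EF_k(z)=\mathbb Ef(z)$ for $z\in\{x^*,x_{k-1},y_k\}$. The subgradient inequality then gives (9). Also,

$$\mathbb E[f(x_k)-F_k(x_k)]=\mathbb E\big[f(x_k)-f(y_k)+F_k(y_k)-F_k(x_k)\big]\le2B\,\mathbb Ee_k .$$

Under Assumption 1,

$$F_k(y_k)-F_k(x_k)\le\|g_k\|e_k+\tfrac L2e_k^2,\qquad f(x_k)-f(y_k)\le\|\nabla f(y_k)\|e_k+\tfrac L2e_k^2,$$

and $\|\nabla f(y_k)\|\le\mathbb E_{k-2}\|\nabla F_k(y_k)\|\le\mathbb E_{k-2}[\|g_k\|+Le_k]$. With $\bar g_k=\|g_k\|+\mathbb E_{k-2}\|g_k\|$, this yields

$$\gamma_k\le\mathbb E[\bar g_ke_k]+2L\,\mathbb Ee_k^2 .$$

By (4), and by (6) with $z=17\bar g_k$,

$$17T\bar g_ke_k\le17\eta_{k-1}\|g_{k-1}\|\bar g_k+17Ta_{k-1}\bar g_k\|d_{k-2}\|\le\Gamma_{k-1}+C\eta_{k-1}\|g_{k-1}\|^2+C\eta_{k-2}\bar g_k^2 .$$

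Finally, $\mathbb E[\eta_{k-2}\bar g_k^2]\le4\mathbb E[\eta_{k-2}\|g_k\|^2]$, and (4) gives $Te_k^2\le4\eta_{k-1}^2\|g_{k-1}\|^2$. This proves (10). ∎

### D.6 Proof of Lemma 6

We use $\exp(-z-z^2)\le1-z$ for $|z|\le1/2$, as in Cesa-Bianchi et al. (2007). It gives

$$\mathbb E_{k-2}\exp\Big(\frac{\mathbb E_{k-2}U_k-U_k}\Lambda-\frac{U_k^2}{\Lambda^2}\Big)\le\exp\Big(\frac{\mathbb E_{k-2}U_k}\Lambda\Big)\Big(1-\frac{\mathbb E_{k-2}U_k}\Lambda\Big)\le1 .$$

The running product of these exponentials over even $k$ is therefore a nonnegative supermartingale, and so is the product over odd $k$. By the maximal inequality, each exceeds $e^\ell$ at some time with probability at most $e^{-\ell}$. Take logarithms and add the two bounds. ∎

### D.7 Proof of Lemma 7

Let $t$ be as in the statement. Unlabelled sums run over $s<k\le t$.

*Pathwise part.* Put $\mu_k=\langle m_k,x_k-w\rangle$. Nonexpansiveness gives $\rho_{k+1}^2\le\rho_k^2-2\eta_k\mu_k+\eta_k^2\|m_k\|^2$. As in Alacaoglu et al. (2020), the momentum recursion gives

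$$\langle g_k,x_k-w\rangle=\mu_k+(T-1)(\mu_k-\mu_{k-1})+(T-1)\langle m_{k-1},d_{k-1}\rangle .$$

We have $\|m_k\|\le\min\{\hat G_t,\eta/\eta_k\}\le\sqrt{\hat G_t\eta/\eta_k}$ and $\sum_k(\eta_k-\eta_{k+1})/\sqrt{\eta_k}\le2\sqrt{\eta_0}$. Summation by parts yields

$$\sum\eta_k(\mu_k-\mu_{k-1})=\eta_t\mu_t-\eta_{s+1}\mu_s+\sum_{k=s+1}^{t-1}(\eta_k-\eta_{k+1})\mu_k\le2\varrho\Big(\eta+\sqrt{\eta\eta_0\hat G_t}\Big).$$

Combine these facts with Lemma 1, using $T\eta^2J\le\Omega^2$ and $T\eta\le\Omega$:

$$\rho_{t+1}^2+2\sum\eta_k\langle g_k,x_k-w\rangle\le\rho_{s+1}^2+2\Omega^2+4\varrho\Omega+4T\varrho\sqrt{\eta\eta_0\hat G_t}.\tag{17}$$

*Stochastic part.* For every $k>s$ define

$$Z_k=\min\{\langle g_k,x_k-w\rangle+b_k,\ 3G\varrho\}\cdot\mathbf 1\{\|z_k-w\|\le3\varrho\}.$$

The indicator is $\mathcal F_{k-2}$-measurable and equals one for $k\le t$. When it equals one, convexity gives

$$\langle g_k,x_k-w\rangle+b_k\ge F_k(z_k)-F_k(w)\ge-3G\varrho,$$

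and hence $\mathbb E_{k-2}Z_k\ge\pi_k$. In all cases $|Z_k|\le3G\varrho$.

Apply Lemma 6 with $U_k=\eta_{k-2}Z_k$ and $\Lambda=6\varrho\Omega/\ell\ge6\eta_0G\varrho$. For $k\le t$,

$$|Z_k|\le\varrho\min\{\|g_k\|,3G\}+\min\{b_k,3G\varrho\}.$$

By Lemma 1,

$$\sum U_k^2\le2\varrho^2(\eta^2J+18\eta_0^2G^2)+\Lambda\sum\eta_{k-2}b_k\le\frac{36\varrho^2\Omega^2}\ell+\Lambda\sum\eta_{k-2}b_k .$$

On the event of Lemma 6, it follows that $\sum U_k\ge\sum\eta_{k-2}(\pi_k-b_k)-18\varrho\Omega$.

Replacing $\eta_{k-2}$ by $\eta_k$ in $\sum U_k$ changes it by at most $6\eta_0G\varrho\le6\varrho\Omega$. Since $\langle g_k,x_k-w\rangle\ge Z_k-b_k$, we conclude that

$$\sum\eta_k\langle g_k,x_k-w\rangle\ge\sum\eta_{k-2}(\pi_k-2b_k)-24\varrho\Omega .$$

Substituting this into (17) proves (12). ∎
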